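\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Convergence Proof for Model-Free Policy Iteration in Co-safe LTL Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xuan and Wang proved that their model-free policy iteration for co-safe linear temporal logic (sc-LTL) stops at an optimal policy when action values are exact. This note gives a shorter, self-contained proof of the full theorem. Two consecutive policies behave identically until they meet a state at which the action was switched. Comparing their values there gives monotonicity and strict improvement in one chain of two inequalities. The argument uses no recurrent classes, transience estimate, matrix inverse, or auxiliary value function. We also prove convergence of the sample-based evaluation stage directly from martingale convergence, without a differential equation or a contraction norm.
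\end{abstract}

\begin{IEEEkeywords}
Markov decision processes, Reachability analysis, Policy iteration, Reinforcement learning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{asks} written in co-safe linear temporal logic (sc-LTL) are completed in finite time~\cite{kupferman}, and planning for them in a Markov decision process (MDP) amounts to maximizing a reachability probability~\cite{baier}. Xuan and Wang~\cite{xuan} solve this problem from samples by alternating temporal-difference (TD) evaluation with greedy improvement. Their main result \cite[Thm.~1]{xuan} states that, with exact action values, the iteration almost surely stops at an optimal policy.

Policy iteration with exact values is classical~\cite{howard}, also for nonnegative total rewards \cite[Sec.~7.2]{puterman}. Without discounting, the delicate point is that an apparently better policy might circulate forever and miss the target. Existing proofs typically exclude this first and compare values afterwards. For stochastic games, one assumes that every play stops~\cite{condon}, shows that improvement preserves properness~\cite{chatterjee}, or shows that absorbing sets do not grow and then takes a limit of history-dependent strategies~\cite{auger}. The proof in~\cite{xuan} locates the bottom strongly connected components (BSCCs) of the new policy, deduces a spectral radius bound, compares an auxiliary clamped value through a nonnegative matrix inverse, and obtains strictness in two separate cases. Its evaluation stage rests on a differential equation and a general stochastic-approximation theorem from~\cite{bertsekas}. Another route to undiscounted evaluation is contraction in a weighted norm~\cite{tsitsiklis,chang}.

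This note shows that the long-run behavior of the new policy need not be examined at all. Let $d$ be the old value minus the new value on the state space $S$, and let $D$ be the set of switched states. Looking one step ahead from $D$, and then stopping the chain on arrival at $D$, gives
\[
\max\nolimits_D d<\max\nolimits_S d\le\max\{0,\max\nolimits_D d\}.
\]
This forces $d\le0$ everywhere and $d<0$ on $D$, which is the entire improvement step. For evaluation, we show that the limiting TD error at a state is at most its average over the successors, and therefore vanishes.

The ingredients have precedents. The closest are due to Etessami and Yannakakis~\cite{etessami}, who cut a recursive game at a single switched vertex and treat the value there as a parameter, and to Auger, Badin de Montjoye, and Strozecki~\cite{auger}, who cut a game along a set of arcs and also use a first-visit decomposition. Both papers treat more general models. In~\cite{auger} and~\cite{xuan}, a maximum of the old value is used to control closed sets. Here the maximum is taken of the \emph{difference} of the values, so it yields the comparison itself; we have not found the argument in this form elsewhere. The final optimality check is the standard one of positive dynamic programming~\cite{blackwell}. The evaluation proof combines the discrete maximum principle~\cite{doyle} with the familiar device of absorbing the tail of the noise into the iterate~\cite{kushner}.

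\section{Preliminaries}\label{sec:prelim}

The product with a finite automaton turns an sc-LTL objective into a reachability objective~\cite{baier}. The theorem of~\cite{xuan} is stated for the latter, and we keep its notation.

\begin{definition}
An MDP with reachability objective consists of a finite state set $S$, finite nonempty action sets $A(s)$, transition distributions $T(\cdot|s,a)$, an initial distribution $\beta$, and a target set $Z\subseteq S$. A \emph{policy} $\pi$ selects one action $\pi(s)\in A(s)$ at each state. A \emph{strategy} may also randomize and depend on the history.
\end{definition}

Write $\mathbb P_s^\pi$ and $\mathbb E_s^\pi$ for probability and expectation over paths $s_0s_1\cdots$ generated by $\pi$ from $s_0=s$. For $C\subseteq S$ and $f:S\to\mathbb R$, put
\begin{align*}
\tau_C&:=\inf\{t\ge0:s_t\in C\},\\
(T^\pi f)(s)&:=\sum\nolimits_{s'}T(s'|s,\pi(s))f(s'),\\
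V^\pi(s)&:=\mathbb P_s^\pi(\tau_Z<\infty),\\
Q^\pi(s,a)&:=\sum\nolimits_{s'}T(s'|s,a)V^\pi(s').
\end{align*}
Then $V^\pi=1$ on $Z$, and conditioning on the first transition gives
\begin{equation}\label{eq:bellman}
V^\pi(s)=(T^\pi V^\pi)(s)=Q^\pi(s,\pi(s)),\qquad s\notin Z.
\end{equation}
We call $\pi$ \emph{optimal} if $V^\pi(s)\ge\mathbb P_s^\sigma(\tau_Z<\infty)$ for every state $s$ and every strategy $\sigma$. Such a policy is in particular optimal for every $\beta$.

Besides the Markov property, we use one standard fact, and only for evaluation \cite[Sec.~12.13]{williams}.
\begin{itemize}
\item[(M)] Let $(\mathcal F_t)$ be a filtration. Let $a_t\in[0,1]$ be $\mathcal F_t$-measurable, and let $\xi_t$ be $\mathcal F_{t+1}$-measurable and uniformly bounded, with $\mathbb E[\xi_t|\mathcal F_t]=0$. Then $\sum_ta_t\xi_t$ converges almost surely on the event $\{\sum_ta_t^2<\infty\}$.
\end{itemize}

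\section{Motivation}\label{sec:motivation}

The usual proof of policy improvement iterates the inequality $V^\pi\le T^{\pi^+}V^\pi$, where $\pi^+$ is the new policy. For reachability, this gives
\[
V^\pi(s)\le\mathbb P_s^{\pi^+}(\tau_Z\le n)
+\mathbb E_s^{\pi^+}\bigl[V^\pi(s_n)\mathbf 1\{\tau_Z>n\}\bigr],
\]
and the last term need not tend to zero.

\begin{example}[from~\cite{xuan}]\label{ex:tie}
A state $s$ has two actions. The one used by $\pi$ leads to the target or to a trap with equal probabilities, and the other is a self-loop. Both have $Q^\pi$-value $1/2$, but switching to the loop lowers the value of $s$ to $0$.
\end{example}

A proof must therefore use the fact that actions change only upon \emph{strict} improvement. In~\cite{xuan}, strictness rules out new BSCCs away from the target. We use it for a more immediate conclusion: the loss of value cannot be largest at a switched state.

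\section{Methodology}\label{sec:method}

This section restates the method of~\cite{xuan}, summarized in Algorithm~\ref{alg:pi}. As in the analysis there, each TD stage is run to convergence.

\subsection{Model-Free Policy Evaluation}

Fix a policy $\pi$ and $\gamma\in(0,1)$, and set
\begin{gather*}
V_\gamma^\pi(s):=\mathbb E_s^\pi[\gamma^{\tau_Z}\mathbf 1\{\tau_Z<\infty\}],\\
F^\pi:=\{s:V^\pi(s)=0\},\qquad S_0^\pi:=S\setminus(Z\cup F^\pi).
\end{gather*}
Since $\gamma^{\tau_Z}>0$ whenever $\tau_Z<\infty$, the \emph{clamp set} $F^\pi$ is also the zero set of $V_\gamma^\pi$.

Both stages update a table $X_t:S\to\mathbb R$ that has bounded initial values and is held at $1$ on $Z$. At step $t$, a state $x_t$ and a stepsize $\alpha_t\in[0,1]$ are chosen using the past. A fresh sample $y_t\sim T(\cdot|x_t,\pi(x_t))$ is then drawn, and one entry changes:
\begin{equation}\label{eq:td}
X_{t+1}(x_t)=(1-\alpha_t)X_t(x_t)+\alpha_t\lambda X_t(y_t).
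\end{equation}
The \emph{discounted stage} takes $\lambda=\gamma$ and updates states outside $Z$. Its output $\widehat V_\gamma^\pi$ and a threshold $\varepsilon>0$ define
\[
\widehat F^\pi:=\{s:\widehat V_\gamma^\pi(s)\le\varepsilon\}.
\]
The \emph{clamped stage} takes $\lambda=1$, holds the table at $0$ on $\widehat F^\pi$, and updates states outside $Z\cup\widehat F^\pi$. We denote its output by $\widehat V^\pi$.

\subsection{Model-Free Policy Iteration}

For $s\notin Z$ and $a\in A(s)$, let $\widehat Q_k(s,a)$ be the sample mean of $\widehat V^{\pi_k}(s')$ over independent draws $s'\sim T(\cdot|s,a)$. Let $a_k^\star(s)$ maximize $\widehat Q_k(s,\cdot)$. Given $\delta\ge0$, the policy $\pi_{k+1}$ switches to $a_k^\star(s)$ at the states $s\notin Z$ where
\begin{equation}\label{eq:switch}
\widehat Q_k(s,a_k^\star(s))>\widehat Q_k(s,\pi_k(s))+\delta,
\end{equation}
and agrees with $\pi_k$ elsewhere.

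\begin{algorithm}[t]
\caption{Policy iteration of Xuan and Wang~\cite{xuan}}
\label{alg:pi}
\begin{algorithmic}[1]
\STATE Choose any policy $\pi_0$
\FOR{$k=0,1,2,\ldots$}
\STATE Run the discounted stage to obtain $\widehat F^{\pi_k}$
\STATE Run the clamped stage to obtain $\widehat V^{\pi_k}$
\STATE Form $\widehat Q_k$, and obtain $\pi_{k+1}$ from \eqref{eq:switch}
\STATE \textbf{if} $\pi_{k+1}=\pi_k$ \textbf{then return} $\pi_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}

The conditions of~\cite{xuan}, imposed for each evaluated policy $\pi$, are as follows.
\begin{itemize}
\item (PE1) The iterates of the discounted stage tend to $V_\gamma^\pi$ almost surely.
\item (PE2) Every positive value of $V_\gamma^\pi$ exceeds $\varepsilon$.
\item (PE3) In the clamped stage, every $s\notin Z\cup\widehat F^\pi$ is updated infinitely often with Robbins--Monro stepsizes: almost surely, $\sum_{t:x_t=s}\alpha_t=\infty$ and $\sum_{t:x_t=s}\alpha_t^2<\infty$.
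\end{itemize}

\begin{remark}
The stepsize sums are written without a state index in~\cite{xuan}. We read them state by state, as is usual for asynchronous TD~\cite{tsitsiklis}, since a state with summable stepsizes may never forget its initial value. Theorem~\ref{thm:main}(i), which contains \cite[Thm.~1]{xuan}, does not depend on this reading.
\end{remark}

\subsection{Convergence of Policy Evaluation}

The first lemma shows that the two TD stages supply exact values.

\begin{lemma}\label{lem:eval}
Under \textup{(PE1)--(PE3)}, almost surely $\widehat F^\pi=F^\pi$ and the clamped stage converges to $V^\pi$.
\end{lemma}

\begin{proof}
By (PE2), $V_\gamma^\pi<\varepsilon$ on $F^\pi$ and $V_\gamma^\pi>\varepsilon$ elsewhere. By (PE1), almost surely all late discounted iterates satisfy the same finitely many inequalities. Hence $\widehat F^\pi=F^\pi$.

The clamped iterates $X_t$ are uniformly bounded, because each update is a convex combination. Put $E_t:=X_t-V^\pi$ and $e(s):=\limsup_t|E_t(s)|$, so that $e=0$ outside $S_0^\pi$. We claim that almost surely
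\begin{equation}\label{eq:sub}
e(s)\le(T^\pi e)(s),\qquad s\in S_0^\pi.
\end{equation}
This suffices. Indeed, if $\max_S e>0$, every maximizer of $e$ lies in $S_0^\pi$, and by \eqref{eq:sub} all its successors under $\pi$ are maximizers too. Then $Z$ is unreachable from a maximizer, although $V^\pi>0$ on $S_0^\pi$.

To prove \eqref{eq:sub}, fix $s\in S_0^\pi$ and let
\[
a_t:=\alpha_t\mathbf 1\{x_t=s\},\qquad
\xi_t:=X_t(y_t)-(T^\pi X_t)(x_t).
\]
Apply (M), with $\mathcal F_t$ the history just before $y_t$ is drawn. By (PE3), almost surely the tails $r_t:=\sum_{j\ge t}a_j\xi_j$ exist and tend to $0$. By \eqref{eq:bellman} and \eqref{eq:td}, $u_t:=E_t(s)+r_t$ satisfies
\[
u_{t+1}=(1-a_t)u_t+a_t\bigl[(T^\pi E_t)(s)+r_t\bigr].
\]
For any $c>(T^\pi e)(s)$, the bracket eventually has absolute value at most $c$. From then on,
\[
|u_{t+1}|-c\le(1-a_t)(|u_t|-c).
\]
Since $\sum_ta_t=\infty$, iterating gives $e(s)=\limsup_t|u_t|\le c$. This proves \eqref{eq:sub}.
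\end{proof}

\subsection{Convergence of Policy Iteration}

The next lemma is the main simplification. It is independent of Lemma~\ref{lem:eval} and does not involve the clamp set.

\begin{lemma}\label{lem:improve}
Let the policies $\pi$ and $\pi^+$ differ exactly on a nonempty set $D\subseteq S\setminus Z$, and suppose that $Q^\pi(s,\pi^+(s))>V^\pi(s)$ for all $s\in D$. Then $V^{\pi^+}\ge V^\pi$ on $S$, with strict inequality on $D$.
\end{lemma}

\begin{proof}
Let $d:=V^\pi-V^{\pi^+}$. For $s\in D$, the hypothesis and \eqref{eq:bellman} give
\begin{equation}\label{eq:onestep}
d(s)<Q^\pi(s,\pi^+(s))-V^{\pi^+}(s)=(T^{\pi^+}d)(s).
\end{equation}
The policies agree before time $\tau:=\tau_{Z\cup D}$, so the probabilities $p(s,x):=\mathbb P_s(\tau<\infty,\,s_\tau=x)$ are the same for both. As $\tau\le\tau_Z$, the Markov property at $\tau$ gives $V(s)=\sum_{x\in Z\cup D}p(s,x)V(x)$ for both $V=V^\pi$ and $V=V^{\pi^+}$. Subtracting, and using $d=0$ on $Z$, we get
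\begin{equation}\label{eq:firsthit}
d(s)=\sum\nolimits_{x\in D}p(s,x)\,d(x),\qquad s\in S.
\end{equation}
The right side of \eqref{eq:onestep} is an average of values of $d$, and the weights in \eqref{eq:firsthit} sum to at most $1$. Therefore
\begin{equation}\label{eq:chain}
\max\nolimits_D d<\max\nolimits_S d\le\max\{0,\max\nolimits_D d\}.
\end{equation}
The last expression exceeds $\max_D d$, so it equals $0$. Thus $d\le0$ on $S$ and $d<0$ on $D$.
\end{proof}

We can now prove the theorem. Part (i) is \cite[Thm.~1]{xuan} with the hypotheses (PE1)--(PE3) removed. Part (ii) shows how these hypotheses provide the exact action values.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:pi} with $\delta=0$.
\begin{enumerate}
\item[(i)] On every run in which $\widehat Q_k(s,a)=Q^{\pi_k}(s,a)$ for all $k$, $s\notin Z$, and $a\in A(s)$, the algorithm stops after finitely many improvements and returns an optimal policy.
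\item[(ii)] Suppose that \textup{(PE1)--(PE3)} hold and that the one-step means are exact, that is, $\widehat Q_k(s,a)=\sum_{s'}T(s'|s,a)\widehat V^{\pi_k}(s')$. Then the hypothesis of \textup{(i)}, and hence its conclusion, holds with probability $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:bellman} and \eqref{eq:switch}, Lemma~\ref{lem:improve} applies whenever $\pi_{k+1}\ne\pi_k$. Each such step strictly increases $\sum_sV^{\pi_k}(s)$. There are finitely many policies, so the algorithm stops at some $\bar\pi$. Since no state is switched at the last step,
\[
Q^{\bar\pi}(s,a)\le V^{\bar\pi}(s),\qquad s\notin Z,\ a\in A(s).
\]
We show by induction on $n$ that $\mathbb P_s^\sigma(\tau_Z<n)\le V^{\bar\pi}(s)$ for all states $s$ and strategies $\sigma$. This is clear if $n=0$ or $s\in Z$. For $s\notin Z$, condition on the first action and transition, and apply the induction hypothesis to the remaining strategy:
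\[
\mathbb P_s^\sigma(\tau_Z<n+1)\le\max\nolimits_aQ^{\bar\pi}(s,a)\le V^{\bar\pi}(s).
\]
Letting $n\to\infty$ shows that $\bar\pi$ is optimal.

(ii) Apply Lemma~\ref{lem:eval} at each iteration, conditionally on the preceding ones. There are at most countably many iterations, so almost surely $\widehat V^{\pi_k}=V^{\pi_k}$, and thus $\widehat Q_k=Q^{\pi_k}$, for all $k$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:improve} does not require greedy switches, so it also gives the error bound of \cite[Rem.~2]{xuan}. Suppose that $\delta>0$ and $|\widehat Q_k-Q^{\pi_k}|\le\delta/2$ throughout. Every switch made by \eqref{eq:switch} is then strict for the true action values, and the algorithm stops. At the returned policy $\bar\pi$, the failure of \eqref{eq:switch} gives $Q^{\bar\pi}(s,a)\le V^{\bar\pi}(s)+2\delta$.
\end{remark}

\section{Case Study}\label{sec:case}

A small instance illustrates \eqref{eq:firsthit} and \eqref{eq:chain}. Take two states $1$ and $2$, a target $z$, and an absorbing trap $f$. At state $1$, action \emph{try} leads to $z$ with probability $1/4$ and otherwise to $f$, while \emph{pass} leads to state $2$. At state $2$, action \emph{wait} is a self-loop, while \emph{go} leads to $z$, $1$, and $f$ with probabilities $1/2$, $1/4$, and $1/4$. With exact values, the iteration runs as follows.
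\begin{center}
\begin{tabular}{ccccc}
\hline
$k$ & $\pi_k$ & $V^{\pi_k}(1)$ & $V^{\pi_k}(2)$ & $D$\\
\hline
0 & (try, wait) & $1/4$ & $0$ & $\{2\}$\\
1 & (try, go) & $1/4$ & $9/16$ & $\{1\}$\\
2 & (pass, go) & $2/3$ & $2/3$ & $\emptyset$\\
\hline
\end{tabular}
\end{center}
From $\pi_1$ to $\pi_2$ we have $d(1)=-5/12$ and $p(2,1)=1/4$. Hence \eqref{eq:firsthit} gives $d(2)=-5/48$, in agreement with the table, and \eqref{eq:chain} reads $-5/12<-5/48\le0$. Under $\pi_2$, \emph{wait} ties with \emph{go}. Switching on that tie would turn the first inequality of \eqref{eq:chain} into an equality, and both values would drop to $0$.

\section{Conclusion}

The convergence theorem of Xuan and Wang follows from comparing two policies at the first switched state that a path visits. This one comparison replaces the BSCC analysis, the clamped matrix comparison, and the separate proof of strictness. The evaluation stage needs only martingale convergence and the maximum principle.

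\end{document}
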